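# An Inverse-Ackermann Depth Law for Causal Transformers: Attention Biases and the Limits of Fixed Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed-precision causal Transformer without positional information cannot maintain one rewritable bit across runs of irrelevant tokens. Whether a positional scheme can repair this has been answered only for particular schemes. We answer it for all schemes at once, by letting each attention logit depend arbitrarily on both positions. For every regular language, the number of layers needed at fixed width and precision on contexts of length $n$ is $\Theta(1)$, $\Theta(\alpha(n))$ or $\Theta(\log n/\log\log n)$, where $\alpha$ is the inverse Ackermann function. Two patterns in the minimal automaton decide which case holds. The flip-flop task lies in the middle class, as does bracket matching with two bracket types and any fixed nesting bound of at least two. The lower bound for this class is a change of measure, which finds run lengths at which the last relevant token is usually forgotten. The upper bounds use only shift-invariant attention biases. On the same tasks, absolute encodings need $\Omega(n)$ layers.

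## 1 Introduction

A model that follows a program or a search trace must retain a fact while irrelevant tokens go by, and replace it when told to. The smallest instance is the *flip-flop*: each token writes 0, writes 1 or does nothing, and the model reports the last bit written. Trained Transformers make persistent errors on this task (Liu et al., 2023b). At fixed precision and without positional information, softmax decoders cannot even express it (Li and Cotterell, 2025). Practical decoders, however, use positional encodings, attention biases and sparse masks. We ask: *Can any positional scheme remove this limitation, and if none can, how many layers does the best scheme need?*

Earlier work treats one scheme at a time, at constant depth. Li and Cotterell (2025) relate positional encodings to numerical predicates in two-variable logic. Later papers analyze local attention (Li and Cotterell, 2026) and rotary encodings (arXiv:2612.47198). General attention biases correspond to arbitrary binary predicates, for which the usual lower-bound methods fail. Ramsey arguments need restrictions such as finite degree (Paperman, 2015). Bounds on the number of wires (Koucký et al., 2005) do not apply, because one attention layer already has quadratically many.

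Our main result determines the optimal depth of every regular language up to a constant factor (Theorem 3). It rests on two new results.

First, no positional scheme solves the flip-flop at constant depth. We change the last relevant token of a random input and follow it by inert tokens. With high probability, the change is invisible throughout a long window of later positions (Theorem 1). This forces $\alpha(n)-O(1)$ layers.

Second, $O(\alpha(n))$ layers suffice, with biases that depend only on the distance between tokens (Theorem 2). A single bias table can make neighboring positions act as the coordinates of a much wider layer, and this simulation can be nested.

On regular languages, relative biases are therefore optimal among all positional schemes, up to constant factors in depth.

## 2 Preliminaries and Automata-Theoretic Formulation

The main text gives statements and proof sketches. Complete proofs are in Appendices A–C.

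### 2.1 Fixed-Precision Decoders

Fix an integer $p\ge3$ and let $\mathbb F=2^{-p}\mathbb Z\cap[-2^p,2^p]$. Write $[\cdot]$ for rounding to the nearest element of $\mathbb F$, coordinatewise on vectors. A word $x_1\cdots x_m$ is preceded by a start token at position 0.

A *decoder* with $L\ge1$ layers computes hidden states $h_y^\ell\in\mathbb F^d$. At position $y$, a head of layer $\ell$ forms logits $\lambda_{yj}$ and values $\mathbf v_j\in\mathbb F^d$, for $0\le j\le y$, from layer $\ell-1$. It computes

$$
E_{yj}=[\exp\lambda_{yj}],\qquad
W_{yj}=\Big[\frac{E_{yj}}{\sum_{j'\le y}E_{yj'}}\Big],\qquad
\mathbf o_y=\Big[\sum_{j\le y}W_{yj}\mathbf v_j\Big],
\tag{1}
$$

with $0/0=0$. A position-wise map combines $h_y^{\ell-1}$ and the head outputs into $h_y^\ell$. This map is arbitrary, so it covers residual connections, normalization and feedforward blocks. Our constructions need only thresholds and Boolean functions of constantly many bits.

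The *size* of a decoder consists of $p$, $d$ and the number of heads per layer.

**Definition 1 (Positional Schemes).**

- In a *relative* decoder, $\lambda_{yj}=\langle\mathbf q_y,\mathbf k_j\rangle+b(y-j)$, with one table $b$ per head. Queries, keys and values are rounded affine functions of hidden states. Positions enter nowhere else.
- In a *pointwise* decoder, $\lambda_{yj}=\langle\mathbf q_y,\mathbf k_j\rangle$. The embedding $h_y^0$ and the vectors $\mathbf q_y,\mathbf k_y,\mathbf v_y\in\mathbb F^d$ may depend arbitrarily on $y$.
- In a *general* decoder, $\lambda_{yj}\in\mathbb R\cup\{-\infty\}$ is any function of $(y,j,h_y^{\ell-1},h_j^{\ell-1})$. All other maps may also depend on the position.

The biases of T5 (Raffel et al., 2020) and ALiBi (Press et al., 2022) are relative. Absolute encodings are pointwise, and so are rotary encodings (Su et al., 2021) when the rotated vectors are rounded. General decoders include all of these, their combinations, and every attention mask.

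A decoder *recognizes $\mathcal L$ up to length $n$* if a readout of $h_m^L$ decides membership for every word of length $m\le n$. All parameters may depend on the context length $n$. They may not depend on $m$: as in autoregressive generation, one computation serves every prefix.

### 2.2 Latches and Counters

Let $\mathcal L\subseteq\Sigma^*$ be regular, and let $Q$ be the state set of its minimal automaton. Write $qu$ for the state reached from $q$ on the word $u$.

**Definition 2 (Latch and Counter).** A *latch* consists of states $q\ne q'$ and nonempty words $e,u,v$ of equal length such that

$$qe=q,\qquad q'e=q',\qquad qu=q',\qquad q'v=q.$$

A *counter* consists of $r\ge2$ distinct states $(q_i)_{i\in\mathbb Z/r}$ and nonempty words $e,u$ of equal length such that $q_ie=q_i$ and $q_iu=q_{i+1}$ for all $i$.

A counter yields a latch, with words $e^{r-1}$, $ue^{r-2}$ and $u^{r-1}$.

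We write $f^{(m)}$ for the $m$-fold iterate of $f$, and define

$$A_1(m)=2^m,\qquad A_{k+1}(m)=A_k^{(m)}(m),\qquad \alpha(n)=\min\{k\ge1:A_k(k)\ge n\}.$$

For $k,m\ge1$, the number $A_k(m)$ is a power of two, is at least $2^m$, and is nondecreasing in both arguments.

### 2.3 Attention as a Scan with Few Updates

**Definition 3 (Scanning Network).** A scanning network has states $h_y^\ell$ in a finite set $\mathcal H$, for $1\le y\le n$ and $0\le\ell\le L$. For every $\ell\ge1$, every position $y$ and every $h\in\mathcal H$, it has a *scan* $(\ell,y,h)$. The scan starts from a fixed memory $\mu_0$ and computes

$$\mu_j=f_{\ell,y,h,j}(\mu_{j-1},h_j^{\ell-1}),\qquad j=1,\dots,y-1.$$

The new state is $h_y^\ell=F_{\ell,y,h}(\mu_{y-1})$ with $h=h_y^{\ell-1}$. A scan *updates* at $j$ if $\mu_j\ne\mu_{j-1}$. The network has *budget* $K$ if each scan updates at most $K$ times on every sequence of states.

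**Lemma 1 (Bounded Updates).** Every general decoder is a scanning network, with $|\mathcal H|$ and $K$ bounded in terms of its size.

*Proof sketch.* If too many $E_{yj}$ are nonzero, every weight in (1) rounds to zero. A head therefore needs only its first few nonzero terms. See Appendix A.1.

## 3 Theoretical Limits of Positional Schemes

### 3.1 Inert Tokens and the Blind Window

Let $\xi_1,\dots,\xi_n$ be independent fair bits. A scanning network is *driven by $\xi$* if $h_y^0$ is a function of $\xi_1,\dots,\xi_y$ that takes a fixed value, depending only on $y$, whenever $\xi_y=0$. Thus a zero stands for an inert token. For $c\in\{0,1\}$ put

$$\xi^{i,c}=(\xi_1,\dots,\xi_{i-1},c,0,\dots,0).$$

Let $N=\lfloor n/2\rfloor$, and draw $i$ uniformly from $\{1,\dots,N\}$, independently of $\xi$. Let $D_\ell(r)$ be the event that $h_{i+r}^\ell$ differs between $\xi^{i,0}$ and $\xi^{i,1}$. Let $G_\ell(t,T)$ be the event that no $D_\ell(r)$ with $t<r\le T$ occurs.

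**Lemma 2 (Influence Bound).** For $\ell\ge1$ and integers $0\le t<T\le N$,

$$\sum_{r=t+1}^{T}\Pr\big[G_{\ell-1}(t,T)\cap D_\ell(r)\big]\le4^{t+1}|\mathcal H|K.$$

*Proof sketch.* A new difference requires some scan to update in $[i,i+t]$. The unmodified sequence $\xi$ agrees with $\xi^{i,c}$ through position $i+t$ with probability $2^{-t-1}$. By causality, the scan then makes the same update on $\xi$, where it has only $K$ updates to share among all $i$. See Appendix A.2.

**Theorem 1 (The Blind Window).** Consider a scanning network driven by $\xi$. Let $0<\delta<1$ and $t_0=\max\{4,\lceil|\mathcal H|KL/\delta\rceil\}$. If $n\ge A_{L+2}(t_0)$, there is $t\ge t_0$ with $2^{2^t}\le N$ such that

$$\Pr\big[G_L(t,2^{2^t})\big]\ge1-\delta.$$

*Proof sketch.* The bound in Lemma 2 does not depend on $T$. If $(t,T]$ contains enough disjoint subwindows, one of them is rarely disturbed by the next layer. Each such step costs one level of the Ackermann hierarchy. See Appendix A.3.

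For comparison, pointwise schemes are much weaker, because all positions share boundedly many scans.

**Proposition 1 (Pointwise Schemes).** If $\mathcal L$ has a latch, pointwise decoders of any fixed size need $\Omega(n)$ layers to recognize it up to length $n$.

The proof is in Appendix A.5.

### 3.2 Relative Biases: Trading Positions for Width

A *track* is a map $\{1,2,\dots\}\to\{0,1\}$, extended by zero to nonpositive positions.

**Definition 4 (Shift Program).** A shift program of width $w$ and depth $L$ has layers $0,\dots,L$ of at most $w$ tracks each. Layer 0 is the input. Every later track has the form

$$z(y)=g_y\Big(\bigvee_a\ \bigvee_{s\in S_a}x_a(y-s)\Big),\tag{2}$$

where the $x_a$ are the tracks of the previous layer. Each track has its own sets $S_a\subseteq\{0,1,2,\dots\}$ and its own maps $g_y:\{0,1\}\to\{0,1\}$.

**Lemma 3 (Realization).** A shift program of width $w$ and depth $L$, whose inputs are the letter indicators, is computed by a relative decoder with $2L$ layers and size depending only on $w$.

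**Lemma 4 (Packing).** Let $\Pi$ be a shift program of width $w$ and depth $L$, with at most $r$ inputs and at most $r$ outputs. Let $B\ge(L+1)w^2$ be an integer. There is a program of width $r$ and depth $L+4$ that maps input tracks $x$ to

$$y\longmapsto\Pi(x')\big(\lfloor y/B\rfloor-1\big),\qquad\text{where }x'(t)=x(tB).$$

*Proof sketch.* Store all tracks of a layer inside a block of $B$ positions. Place them so that the distance between two stored bits identifies both tracks and the offset between their blocks. One set of distances then encodes the wiring of the entire layer. Appendices B.1 and B.2 prove Lemmas 3 and 4.

Given tracks $\mathsf{set}$ and $\mathsf{reset}$, call $j\le y$ a *witness* for $y$ if $\mathsf{set}(j)=1$ and $\mathsf{reset}$ vanishes on $(j,y]$. Its *gap* is $y-j$. Put $\mathsf{mem}(y)=1$ exactly when $y$ has a witness.

**Theorem 2 (One Bit of Memory).** For every $n$, a shift program of width $O(1)$ and depth $O(\alpha(n))$ computes $\mathsf{mem}$ on positions $1,\dots,n$. The constants are absolute.

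*Proof sketch.* Gaps of length at least $3B$ can be handled on a sequence sampled every $B$ positions. There, Lemma 4 supplies width polynomial in $B$ at constant cost in width. Running this at $m$ values of $B$ in parallel raises the largest gap handled from about $A_k(m)$ to about $A_{k+1}(m)$, with constantly many extra layers. See Appendix B.3.

## 4 The Main Theorem

**Theorem 3 (The Depth Trichotomy).** For a regular language $\mathcal L$, put

$$
g(n)=\begin{cases}
1&\text{if }\mathcal L\text{ has no latch},\\
\alpha(n)&\text{if }\mathcal L\text{ has a latch but no counter},\\
\log n/\log\log n&\text{if }\mathcal L\text{ has a counter}.
\end{cases}
$$

**(LB)** For every fixed size, a general decoder that recognizes $\mathcal L$ up to length $n$ has $\Omega(g(n))$ layers. If $\mathcal L$ has a latch, it has at least $\alpha(n)-c$ layers, where $c$ depends only on $\mathcal L$ and the size.

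**(UB)** For some fixed size, relative decoders with $O(g(n))$ layers recognize $\mathcal L$ up to length $n$. If $\mathcal L$ has no latch, one decoder works for all lengths.

*Proof sketch.* A latch lets us apply Theorem 1, and a counter lets us apply circuit lower bounds for modular counting. Without a latch, the state is determined by its strongly connected component and a bounded suffix. Without a counter, the automaton on suitable blocks is a cascade of flip-flops, and Theorem 2 applies. In general, Lemma 4 supplies enough width to multiply many transitions at once. See Appendix C.

A letter is *neutral* if inserting or deleting it never changes membership. An automaton is *partially ordered* if no two distinct states are reachable from each other.

**Corollary 1 (Neutral Letters).** A regular language with a neutral letter is recognized by general decoders of bounded size and depth if and only if its minimal automaton is partially ordered.

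This is the condition that Li and Cotterell (2025) obtain with no positional information at all.

**Corollary 2 (Inert Padding Reduces Accuracy to Chance).** Let $\mathcal L$ have a latch with words $e,u,v$. Fix a size, a depth and $\delta\in(0,1)$. For all large $n$, there are a random prefix $P$ and a suffix $w_{\rm out}$, depending only on $\mathcal L$ and $n$, with two properties. Membership of $Pe^rw_{\rm out}$ in $\mathcal L$ does not depend on $r$. Yet for every general decoder of that size and depth, there is an $r$ for which this word fits in the context and is misclassified with probability at least $(1-\delta)/2$.

## 5 Classification of Standard Tasks

| Task | Pattern | Optimal depth |
|---|---|---|
| One bracket type, nesting at most 2 | No latch | $\Theta(1)$ |
| Flip-flop | Latch: skip, write 1, write 0 | $\Theta(\alpha(n))$ |
| One bracket type, fixed nesting bound $\ge3$ | Latch: `()`, `((`, `))` | $\Theta(\alpha(n))$ |
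| Two bracket types, fixed nesting bound $\ge2$ | Latch: `()`, `)[`, `](` | $\Theta(\alpha(n))$ |
| Parity | Counter: `0`, `1` | $\Theta(\log n/\log\log n)$ |

In the first row, the words of a latch would have even length, so its states would be the heights 0 and 2. No nonempty word is legal from both. The latch in the third row joins heights 0 and 2, and the one in the fourth joins the stacks `(` and `[`. The three middle languages are star-free, so they have no counter. By Proposition 1, they need $\Omega(n)$ layers under pointwise schemes.

## 6 Related Work

**Expressivity at fixed precision.** Rightmost hard attention recognizes all star-free languages (Yang et al., 2024), whereas leftmost hard attention and fixed-precision softmax recognize only those of partially ordered automata (Jerad et al., 2025; Li and Cotterell, 2025). Lemma 1 adapts Li and Cotterell's observation that a rounded softmax has boundedly many nonzero entries. Local attention enlarges their class (Li and Cotterell, 2026). The analysis of rotary encodings in arXiv:2612.47198 compares positions that carry the same labels, a method that is unavailable when every pair of positions has its own bias. With logarithmic precision, constant depth suffices for bounded nesting (Yao et al., 2021) and for cascades of flip-flops. Our use of the Krohn–Rhodes theorem follows Liu et al. (2023a). Recovering positions from the start token goes back to Kazemnejad et al. (2023).

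**Two-variable logic and numerical predicates.** Two-variable logic with arbitrary predicates corresponds to constant-depth circuits with linearly many gates (Koucký et al., 2006). Paperman (2015) proves that finite-degree predicates do not help on languages with a neutral letter, and discusses the unrestricted question. A quantifier over earlier positions is a scan with one update. Theorem 1 therefore applies to the past fragment with arbitrary length-independent predicates, without any degree restriction. Our counter condition is the boundary of $\mathrm{AC}^0$ among regular languages, found by Barrington et al. (1992).

**Inverse-Ackermann bounds.** The recursion behind Theorem 2 is that of Chandra et al. (1985) for prefix products. Our contribution there is a causal, shift-invariant layout of constant width. Pigeonholing over rapidly separated scales appears in lower bounds for superconcentrators (Dolev et al., 1983), wires (Koucký et al., 2005) and processors (Chaudhuri and Radhakrishnan, 1997). Lemma 2 makes this technique work when wires are free, by counting updates on a random input. The depth $\log n/\log\log n$ comes from the usual grouping of factors (Chandra et al., 1984).

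## 7 Conclusion and Limitations

At fixed size, regular languages have exactly three depth complexities under the best positional scheme, and relative biases attain all three. Keeping one rewritable bit takes $\Theta(\alpha(n))$ layers.

**Limitations and future work.** The lower bounds use causality and the rounding of attention weights. They do not cover bidirectional attention, growing precision, or heads that average exactly and round only the result. Since $\alpha(n)\le3$ for every practical $n$, the bound for latches rules out an exact solution for all lengths but does not predict failure at realistic ones. Our bias tables are designed by hand, and we make no claim that training finds them. The leading constant in $\Theta(\alpha(n))$ remains open.

## Appendix A. Proofs of the Forgetting Results

### A.1 Proof of Lemma 1

Put $\kappa=2^{3p+1}$. Each nonzero $E_{yj}$ lies in $[2^{-p},2^p]$. If more than $\kappa$ of them are nonzero, every ratio in (1) is less than $2^p/(\kappa2^{-p})=2^{-p-1}$. All weights then round to zero.

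Take $\mathcal H=\mathbb F^d$. Once $\ell$, $y$ and $h=h_y^{\ell-1}$ are fixed, the pair $(E_{yj},\mathbf v_j)$ is a function of $j$ and $h_j^{\ell-1}$. For each head, let the scan store the first $\kappa+1$ pairs with $E_{yj}\ne0$. The pair at $j=0$ does not depend on the input and goes into the initial memory. The pair at $j=y$ is determined by $h$. The final memory and $h$ thus determine all head outputs. The budget is $\kappa+1$ times the number of heads. ∎

The argument also covers any arithmetic in which the normalizer is a nondecreasing running sum in a finite set and boundedly many weights are nonzero. The scan stores the running sum and one truncated list for each possible final value of that sum. These are the two properties used by Li and Cotterell (2025, §3.2).

### A.2 Proof of Lemma 2

Fix $i$ and $y=i+r$ with $t<r\le T$, and suppose that $G_{\ell-1}(t,T)$ holds. The inputs $\xi^{i,0}$ and $\xi^{i,1}$ give the same state $h=h_y^{\ell-1}$, so both use the scan $(\ell,y,h)$. This scan reads identical states before $i$, by causality. It also reads identical states after $i+t$, by assumption. If it makes no update in $[i,i+t]$ on either input, its final memories agree and $D_\ell(r)$ fails.

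Let $C_c(y,h,i)$ be the event that the scan $(\ell,y,h)$ updates in $[i,i+t]$ on input $\xi^{i,c}$. We have shown that the sum in the lemma is at most

$$\frac1N\sum_{y\le2N}\ \sum_{h\in\mathcal H}\ \sum_{i<y-t}\ \sum_{c\in\{0,1\}}\Pr[C_c(y,h,i)].\tag{3}$$

Let $C(y,h,i)$ be the event that the same scan updates in $[i,i+t]$ on the unmodified input $\xi$. This is defined whether or not $h$ is the actual state at $y$.

The event $C_c(y,h,i)$ depends only on $\xi_1,\dots,\xi_{i-1}$. It is therefore independent of the event

$$I_c=\{\xi_i=c,\ \xi_{i+1}=\dots=\xi_{i+t}=0\},$$

which has probability $2^{-t-1}$. On $I_c$, the inputs $\xi$ and $\xi^{i,c}$ produce the same states through position $i+t$. Hence $C_c(y,h,i)\cap I_c\subseteq C(y,h,i)$. Since $I_0$ and $I_1$ are disjoint,

$$\sum_c\Pr[C_c(y,h,i)]\le2^{t+1}\Pr[C(y,h,i)].$$

On each $\xi$ the scan updates at most $K$ times, and each update lies in at most $t+1$ intervals $[i,i+t]$. Thus $\sum_i\Pr[C(y,h,i)]\le(t+1)K$. It follows that (3) is at most

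$$2|\mathcal H|\,2^{t+1}(t+1)K\le4^{t+1}|\mathcal H|K.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

We show by induction on $\ell=0,\dots,L$ that there is $t_\ell\ge t_0$ such that

$$T_\ell:=A_{L-\ell+1}^{(2)}(t_\ell)\le N,\qquad \Pr[G_\ell(t_\ell,T_\ell)]\ge1-\ell\delta/L.\tag{4}$$

For $\ell=0$, the event is certain, because both inputs vanish after $i$. Also $n\ge A_{L+1}^{(3)}(t_0)\ge2^{T_0}\ge2T_0$, so $T_0\le N$.

Assume (4) for $\ell-1$. Write $t=t_{\ell-1}$, $k=L-\ell+1\ge1$ and $t'=A_{k+1}(t)$. The number $t'$ is even. Since $t\ge4$,

$$t'\ge A_2(t)\ge2^{2^t}\ge2t\cdot4^{t+1}.$$

Put $\tau_a=A_k^{(2a)}(t')$ for $0\le a\le t'/2$. Then $\tau_0>t$ and $\tau_{t'/2}=A_{k+1}(t')=T_{\ell-1}$. So the $t'/2$ intervals $(\tau_a,\tau_{a+1}]$ are disjoint subsets of $(t,T_{\ell-1}]$. By Lemma 2, one of them satisfies

$$\Pr\big[G_{\ell-1}(t,T_{\ell-1})\setminus G_\ell(\tau_a,\tau_{a+1})\big]\le\frac{4^{t+1}|\mathcal H|K}{t'/2}\le\frac{|\mathcal H|K}{t}\le\frac\delta L.$$

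Set $t_\ell=\tau_a$. Then $T_\ell=\tau_{a+1}$ and (4) follows. Finally, $T_L=2^{2^{t_L}}$. ∎

### A.4 From a Latch to a Driven Network

Fix a latch $q,q',e,u,v$. Since the automaton is minimal, some word $w_{\rm in}$ leads from the initial state to $q$, and some word $w_{\rm out}$ is accepted from exactly one of $q,q'$.

Given $\xi$, build $w_{\rm in}X_1X_2\cdots$ as follows. If $\xi_y=0$, put $X_y=e$. If $\xi_y=1$, put $X_y=u$ when the current state is $q$, and $X_y=v$ when it is $q'$. For $y\ge i$, the inputs $\xi^{i,0}$ and $\xi^{i,1}$ leave the automaton in different states after block $y$.

**Lemma 5 (Blocking).** A general decoder with context length $n$ yields a scanning network driven by $\xi$, with the same depth, on

$$n'=\big\lfloor(n-|w_{\rm in}|-|w_{\rm out}|)/|e|\big\rfloor$$

positions. Its number of states and its budget are bounded in terms of $\mathcal L$ and the size. Its last-layer state at $y$ determines the decoder's answer on $w_{\rm in}X_1\cdots X_yw_{\rm out}$.

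*Proof.* Let $m=|e|+|w_{\rm out}|$. Define the new state at $(\ell,y)$ as the tuple of the last $m$ layer-$\ell$ hidden states on this word. At layer 0, it depends only on $y$ and $X_y$, so the network is driven by $\xi$. By causality, the first $|e|$ entries of the tuple are the hidden states of block $y$ under any continuation.

The tuple at $(\ell-1,y)$ selects $m$ scans of the decoder. Run them together. Start from their memories after the fixed prefix $w_{\rm in}$, and feed them the first $|e|$ entries of each earlier tuple. This combined scan updates at most $mK$ times. The states that remain to be read belong to the tuple at $(\ell-1,y)$, so the output map can finish the computation. ∎

### A.5 Proof of Proposition 1

Call a position $j$ *recorded* if, for some layer, head and vector $\mathbf q\in\mathbb F^d$, it is among the first $\kappa+1$ positions with $[\exp\langle\mathbf q,\mathbf k_j\rangle]\ne0$. This depends only on the input through $j$. Every word has at most $RL$ recorded positions, where $R$ depends only on the size.

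Use the words of Appendix A.4. The probability that block $i$ contains a recorded position on $\xi^{i,0}$ or on $\xi^{i,1}$ is at most twice the probability that it contains one on $\xi$. The former probabilities therefore sum to at most $2RL$. If $n'-1>2RL$, there are $i<n'$ and $\xi_1,\dots,\xi_{i-1}$ for which neither version of block $i$ contains a recorded position.

Compare the two versions of $w_{\rm in}X_1\cdots X_i\,e\,w_{\rm out}$. We claim that their hidden states agree outside block $i$. This holds at layer 0, and at every layer it holds before block $i$. Assume it for one layer, and consider a query of the next layer at a position after block $i$. Either $\kappa+1$ nonzero terms occur before block $i$, or neither version of the block contributes a nonzero term. In both cases the head outputs agree, which proves the claim.

The decoder thus gives the same answer on two words, exactly one of which is in $\mathcal L$. Hence $L\ge(n'-1)/(2R)$. ∎

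## Appendix B. Proofs of the Constructions

One gate of the form (2) can copy, negate or shift a track. It can also restrict a track to any fixed set of positions, produce the indicator of such a set, or take an OR over a window or a prefix. Any Boolean function of $r$ tracks at one position has depth 3 and width $2^{O(r)}$, by disjunctive normal form. We use these operations freely.

### B.1 Proof of Lemma 3

The hidden state stores the current tracks and the flag $\beta_j=\mathbf 1[j=0]$. The position-wise map keeps all tracks zero at position 0. Every head has value $\beta_j$. Put $M=p+1$, so that $2M\in\mathbb F$ and $[\exp(-M)]=0$. Below, $y\ge1$.

*Testing whether $y\in U$, for a fixed set $U$.* Use the logit $M(\beta_j-1)+b(y-j)$. Here $b(0)=M$, and for $s\ge1$ we put $b(s)=0$ if $s\in U$ and $b(s)=-M$ otherwise. Position $y$ has logit 0. Position 0 has logit 0 if $y\in U$, and $-M$ otherwise. All other logits are at most $-M$. The output is $1/2$ if $y\in U$, and 0 otherwise.

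*Computing $\bigvee_{s\in S}x(y-s)$.* Suppose that $\nu_y=\mathbf 1[y\in S]$ is available. Use the logit

$$M(x(j)-1)+M(2-\nu_y)\beta_j+b(y-j),\qquad b(s)=M(\mathbf 1[s\in S]-1).$$

The first two terms are the inner product of $(M,M(2-\nu_y))$ with $(x(j)-1,\beta_j)$. Position 0 has logit 0. A position $j\ge1$ has logit 0 if $x(j)=1$ and $y-j\in S$, and logit at most $-M$ otherwise. If $k$ positions $j\ge1$ have logit 0, the output is $[1/(k+1)]$. This equals 1 for $k=0$ and is at most $1/2$ otherwise.

For each program layer, one decoder layer tests membership of $y$ in all the sets $S_a$, $\{y:g_y(0)=1\}$ and $\{y:g_y(1)=1\}$. A second computes the ORs and applies the maps $g_y$. This takes $O(w^2)$ heads and coordinates, for any $p\ge3$. ∎

### B.2 Proof of Lemma 4

Pad every layer of $\Pi$ to tracks $0,\dots,w-1$. Let $\rho_\ell(a)=a$ for even $\ell$, and $\rho_\ell(a)=wa$ for odd $\ell$. We represent layer $\ell$ by one track $Y_\ell$. It holds the value of track $a$ at time $t\ge1$ in position

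$$\pi(t,\ell,a)=tB+\ell w^2+\rho_\ell(a),$$

and it vanishes elsewhere. This position lies in $[tB,(t+1)B)$.

To form $Y_0$, restrict each input $x_a$ to multiples of $B$. Then shift it by $a$ and take the OR over $a$. This takes two layers.

For the step from $\ell$ to $\ell+1$, note that $\pi(t,\ell+1,a')-\pi(t-s,\ell,a)$ equals

$$\Delta(s,a',a)=sB+w^2+\rho_{\ell+1}(a')-\rho_\ell(a).$$

As $(a',a)$ varies, $\rho_{\ell+1}(a')-\rho_\ell(a)$ takes $w^2$ consecutive integer values, each once. Since $B\ge w^2$, the map $\Delta$ is injective on $\mathbb Z\times\{0,\dots,w-1\}^2$. It is positive when $s\ge0$.

Let $S_{a',a}$ be the set of offsets at which track $a'$ reads track $a$. Let $S$ consist of all $\Delta(s,a',a)$ with $s\in S_{a',a}$, over all pairs $(a',a)$. By injectivity, at $y=\pi(t,\ell+1,a')$ the value $\bigvee_{s\in S}Y_\ell(y-s)$ is exactly the OR that track $a'$ computes at time $t$. Apply that track's map $g_t$ at this position, and the constant zero map at unused positions. One gate thus produces $Y_{\ell+1}$.

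To read output $a$, restrict $Y_L$ to the positions $tB+c_a$, where $c_a=Lw^2+\rho_L(a)<B$. Then take the OR over offsets in $[B-c_a,2B-c_a)$. The value at time $t$ reaches exactly the positions in $[(t+1)B,(t+2)B)$. This takes two more layers. ∎

### B.3 Proof of Theorem 2

A program with output $z$ *covers* a set $I$ of gaps if $z\le\mathsf{mem}$ everywhere, and $z(y)=1$ whenever $y$ has a witness with gap in $I$. The OR of several programs covers the union of their sets.

For $B\ge1$, let $\mathsf{clear}_B(y)$ indicate that there is no reset in $(y-B,y]$. Define

$$\mathsf{mark}_B(y)=\mathsf{set}(y-B)\wedge\mathsf{clear}_B(y),\qquad
\mathsf{seen}_B(y)=\bigvee_{0\le s<B}\mathsf{mark}_B(y-s).$$

**Dyadic programs.** The track $\mathsf{set}$ covers $\{0\}$, and the track $\mathsf{seen}_B\wedge\mathsf{clear}_B$ covers $[B,2B)$. Indeed, suppose the latter is 1 at $y$. Then some $j=y-s-B$ with $0\le s<B$ is set, and both $(j,y-s]$ and $(y-B,y]$ are free of resets. These intervals cover $(j,y]$, so $j$ is a witness. Conversely, a witness with gap in $[B,2B)$ makes both factors 1.

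**Packed programs.** Suppose that $\Pi$ has width $w$ and depth $L$ and covers $[0,T)$. Let $B\ge(L+1)w^2$. We construct a program of constant width and depth $L+O(1)$ that covers $[3B,T)$.

Use Lemma 4 to run $\Pi$ on

$$\mathsf{set}'(t)=\mathsf{seen}_B(tB),\qquad \mathsf{reset}'(t)=\neg\,\mathsf{clear}_{2B}(tB).$$

At position $y$, this gives the output of $\Pi$ at time $t=\lfloor y/B\rfloor-1$. Take its AND with $\mathsf{clear}_{3B}(y)$.

Suppose the result is 1. Then $t$ has a witness $t_*$ in the sampled tracks. Since $\mathsf{set}'(t_*)=1$, some $j\in((t_*-2)B,(t_*-1)B]$ is set, with no reset in $(j,(t_*-1)B]$. Since $\mathsf{reset}'$ vanishes on $(t_*,t]$, there is no reset in $((t_*-1)B,(t-1)B]$. Finally, $y-3B<(t-1)B$, so $\mathsf{clear}_{3B}(y)$ excludes resets in $((t-1)B,y]$. Thus $j$ is a witness for $y$.

Conversely, let $j$ be a witness for $y$ with $3B\le y-j<T$, and put $t_*=\lceil j/B\rceil+1$. Then $t_*\le t$ and $t-t_*<T$. The mark at $j+B$ gives $\mathsf{set}'(t_*)=1$. For $t_*<t'\le t$, the interval $((t'-2)B,t'B]$ lies in $(j,y]$, so $\mathsf{reset}'(t')=0$. Hence $\Pi$ outputs 1 at time $t$. Also $\mathsf{clear}_{3B}(y)=1$, so the result is 1.

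**The recursion.** Fix an absolute integer $c$ with the following properties. Dyadic programs have width at most $c$ and depth at most $c-1$. Packed programs have width at most $c$ and depth at most $L+c-1$.

*Claim.* For $k\ge1$ and $m\ge\max\{k,6c\}$, some program $\Pi_{k,m}$ of depth at most $ck$ and width at most $9ckm$ covers $[0,3A_k(m)^8)$.

For $k=1$, take the OR of the program for gap 0 and the dyadic programs with $B=1,2,4,\dots,2^{8m+1}$. There are $8m+3\le9m$ programs, and together they cover $[0,4\cdot2^{8m})$.

Assume the claim for $k$, and let $m\ge\max\{k+1,6c\}$. Put $m_0=m$ and $m_{i+1}=A_k(m_i)$. Since

$$(ck+1)(9ckm_i)^2\le162c^3m_i^5\le m_i^8,\tag{5}$$

we can pack $\Pi_{k,m_i}$ with $B=m_i^8$. The result covers $[3m_i^8,3m_{i+1}^8)$. Run these programs in parallel for $0\le i<m$, together with $\Pi_{k,m}$ itself, and take the OR. The width is at most $9ckm+cm$ and the depth is at most $c(k+1)$. Since $m_m=A_{k+1}(m)$, the claim follows.

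**Constant width.** Take $k=\alpha(n)$ and $m=\max\{k,6c\}$, so that $A_k(m)\ge n$. Inequality (5) holds with $m$ in place of $m_i$, so we can pack $\Pi_{k,m}$ with $B=m^8$. This covers all gaps in $[3m^8,n)$ with constant width and depth $O(k)$.

The smaller gaps are covered by $O(\log m)$ dyadic programs. Run these one after another, keeping the inputs and a running OR. The total width is constant, and the depth is $O(k+\log m)=O(\alpha(n))$. ∎

## Appendix C. Proof of the Main Theorem and Corollaries

### C.1 Proof of (LB)

**Latches.** Suppose that a decoder recognizes $\mathcal L$ up to length $n$, and form the network of Lemma 5. Its last-layer states on $\xi^{i,0}$ and $\xi^{i,1}$ differ at every $y\ge i$. Theorem 1 with $\delta=1/2$ therefore gives $n'<A_{L+2}(CL)$, for an integer $C$ depending only on $\mathcal L$ and the size.

Choose an integer $c\ge3$ such that $2^{L+c}\ge CL$ for all $L$, and $2^x\ge|e|x+|w_{\rm in}|+|w_{\rm out}|$ for all $x\ge c$. Put $x=A_{L+2}(2^{L+c})$, which is at least $n'+1$ and at least $c$. Then

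$$n\le2^x\le A_{L+2}^{(3)}(L+c)\le A_{L+3}(L+c)\le A_{L+c}(L+c).$$

Hence $\alpha(n)\le L+c$.

**Counters.** We use the following theorem of Håstad (1986) and Smolensky (1987). For each fixed prime $r$, polynomial-size AND/OR/NOT circuits of unbounded fan-in need depth $\Omega(\log N/\log\log N)$ to decide whether the sum of $N$ bits is divisible by $r$.

The run of a scan is determined by its update positions and the states read there. There are at most $(n|\mathcal H|+1)^K$ such lists. A list fixes the memory at every step, so checking it is a conjunction of conditions on single states. With states in one-hot form, each layer therefore has a circuit of polynomial size and constant depth. We may assume $L\le n$, so the decoder has polynomial-size circuits of depth $O(L)$.

Given a counter of order $r$, fix a prefix that reaches one of its states. Encode $N=\Omega(n)$ bits by the words $e$ and $u$. By minimality, membership after constantly many fixed suffixes identifies the state reached. This gives the sum of the bits modulo $r$, and hence modulo a prime factor of $r$. Thus $L=\Omega(\log n/\log\log n)$. ∎

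### C.2 Proof of (UB)

By Lemma 3, it suffices to compute the automaton's state at every position by a shift program of constant width. The start flag handles the empty word.

Let $\mathcal S_k$ be the set of transformations of $Q$ induced by words of length $k$. These sets form a finite semigroup under multiplication, so $\mathcal S_k\mathcal S_k=\mathcal S_k$ for some $k\ge1$. Fix this $k$. Cut the input into blocks $\gamma_1,\gamma_2,\dots$ of length $k$, and let $q_t$ be the state after $t$ blocks. Every nonempty sequence of blocks acts on $Q$ like a single block.

In the first two cases below we compute $q_t$ at position $tk$. The states at other positions follow from the position modulo $k$ and a bounded look-back. The initial state $q_0$ is a known constant.

**No latch.** Let $C$ be a strongly connected component of the automaton on blocks, and let $J=|Q|^2$. We claim that, for any sequence $\omega$ of $J$ blocks, all runs on $\omega$ that start and end in $C$ end in the same state.

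Otherwise, two such runs stay in $C$ and are distinct at every time. Their pair of states repeats, so a nonempty sequence of blocks fixes two distinct states of $C$. These states are also reachable from each other. Replacing the three sequences by equivalent single blocks gives a latch, a contradiction. Write $f_C(\omega)$ for the common final state, chosen arbitrarily if there is no such run.

Let $t_1=0,t_2,\dots$ be the successive times at which the run enters a new component, with $t_r=\infty$ if it enters fewer than $r$. We maintain a labeling $\phi_r(t)$ that equals $q_t$ for $t\le t_r$ and is blank afterwards. The labeling $\phi_1$ does not depend on the input.

At a blank time $t$, prefix ORs reveal which states occur in $\phi_r$. They determine the component $C$ of $q_{t_r}$, which is the last of their components in the reachability order. A bounded look-back reveals whether $t-t_r\le J$. If so, compute a guess $\hat q_t$ by simulation from $q_{t_r}$. Otherwise put

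$$\hat q_t=f_C(\gamma_{t-J}\cdots\gamma_{t-1})\,\gamma_t.$$

By the claim, $\hat q_t=q_t$ for $t_r<t\le t_{r+1}$. So $t_{r+1}$ is the first blank time whose guess lies outside $C$. Label each blank time by its guess, unless an earlier guess lies outside $C$. One more prefix OR tests this condition, and the result is $\phi_{r+1}$.

Each stage has constant width and depth. After $|Q|$ stages no blanks remain. The program does not depend on $n$.

**No counter.** No element of $\mathcal S_k$ has a cycle of length at least two on $Q$. Otherwise, an idempotent power of that element would fix the cycle pointwise. Both transformations are induced by words of length $k$, so they would form a counter. Thus $\mathcal S_k$ is aperiodic.

We use the aperiodic case of the theorem of Krohn and Rhodes (1965). If the transition semigroup of an automaton is aperiodic, its state is a function of finitely many bits $c^1,\dots,c^r$, initially zero, that form a cascade. On each input symbol, the bit $c^i$ is set, reset or kept according to that symbol and the previous values of $c^1,\dots,c^{i-1}$.

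Apply this to the automaton on blocks. Once the first $i-1$ bits are known at all block ends, a bounded look-back gives the set and reset tracks of $c^i$. Theorem 2 then computes $c^i$. The width is constant and the total depth is $O(\alpha(n))$.

**Every regular language.** Encode the transition monoid by one track for each nonidentity element, so that reads before the start return the identity. Put $B=2^{\lceil\sqrt{\log_2n}\rceil}$, and cut the positions into intervals $((t-1)B,tB]$.

Let $R(y)$ be the product of the transitions from the start of the interval containing $y$ through $y$. Let $R_s(y)$ be the product of the last $s$ of these transitions, or of all of them if there are fewer. Then $R_{2s}(y)=R_s(y-s)R_s(y)$ when $y-s$ lies in the same interval as $y$, and $R_{2s}(y)=R_s(y)$ otherwise. This computes $R=R_B$ with constant width and depth $O(\sqrt{\log n})$.

Next consider the sampled sequence $R(tB)$, and put $m=\lceil(\log_2n)^{1/3}\rceil$. The product over its last $ms$ terms is the product of $m$ shifted copies of the product over its last $s$ terms. Disjunctive normal form computes this step with constant depth and width $2^{O(m)}$. After $\lceil\log_mn\rceil$ steps we have all prefix products $P(t)$ for $t\le n$.

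This program has depth $L'=O(\log n/\log\log n)$ and width $w=2^{O(m)}$. For large $n$ we have $(L'+1)w^2\le B$. Lemma 4 therefore delivers $P(t-1)$ at position $y$, where $t=\lfloor y/B\rfloor$, with constant width and depth $L'+4$. Restricting $R$ to multiples of $B$ and taking an OR over offsets $[0,B)$ delivers $R(tB)$.

The full prefix product is $P(t-1)R(tB)$ if $y=tB$, and $P(t-1)R(tB)R(y)$ otherwise. The total depth is $O(\log n/\log\log n)$. The finitely many smaller values of $n$ are served by a program for a larger one. ∎

### C.3 Proof of Corollary 1

A neutral letter acts as the identity on the minimal automaton. Suppose that two distinct states are reachable from each other. Pad the connecting words with the neutral letter until they have equal length, and let $e$ be the neutral word of that length. This is a latch. Conversely, the two states of a latch are reachable from each other. The claim follows from Theorem 3. ∎

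### C.4 Proof of Corollary 2

Use the notation of Appendix A.4. Put $P=w_{\rm in}X_1\cdots X_i$, with $i$ uniform on $\{1,\dots,\lfloor n'/2\rfloor\}$. After $P$ the automaton is in state $q$ or $q'$, both of which are fixed by $e$. So membership of $Pe^rw_{\rm out}$ does not depend on $r$.

For large $n$, apply Theorem 1 to the network of Lemma 5, and take any $r$ in the resulting window. Then $i+r\le n'$, so the word fits in the context. With probability at least $1-\delta$ over $i$ and $\xi_1,\dots,\xi_{i-1}$, the decoder gives the same answer for both values of $\xi_i$. The two correct answers differ, and $\xi_i$ is an independent fair bit. The error probability is therefore at least $(1-\delta)/2$. ∎
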